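\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{asmp}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lie}{Lie}

\title{The Cost of Steering Ensembles of Points\\ and the Memory of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system with a few scalar controls may be able to steer any $N$ distinct points to any $N$ others simultaneously. Regarded as a network of continuous depth, it then fits every training set. We determine how large the controls must be. For every real-analytic control-linear system with a dense Lie algebra on a closed manifold of dimension $d\ge2$, the worst-case $L^1$ cost of exactly steering $\delta$-separated ensembles is $N^{1/(d+1)}+\log(1/\delta)$, up to a factor $\log N$. For the systems of Agrachev and Sarychev on the tori and on the $2$-sphere, the cost has exactly this order. With bounded controls, these systems memorize in time $T$ a number of arbitrary data of order $T^{d+1}$, and no analytic system in the same dimension attains a higher order.
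\end{abstract}

\section{Introduction and problem setting}

A deep residual network transforms its input by a long sequence of small steps. When the steps become infinitesimal, the network turns into a control system, with time for depth and controls for weights. To fit a training set is then to steer many points at once by a single control.

We study this problem for control-linear systems
\begin{equation}\label{sys}
\dot x=\sum_{j=1}^r u_j(t)f_j(x),\qquad x\in M .
\end{equation}
Throughout, $M$ is a closed connected real-analytic Riemannian manifold of dimension $d\ge2$, and the vector fields $f_j$ are real-analytic.

Agrachev and Sarychev \cite{AS20,AS} gave Lie algebraic conditions under which \eqref{sys} steers any ensemble of $N$ distinct points to any other, for all $N$. In \cite{AS} they verified these conditions for explicit systems on the tori and on the sphere. They also pointed out that the required controls become more complex as $N$ grows, and this led them to penalize the controls in their training functional. Our aim is to find the rate of this growth.

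The \emph{length} of a control is $\int|u(t)|\,dt$. A diffeomorphism $P$ is \emph{attainable} if it is the flow map of some control, and $\ell(P)$ is the infimum of the lengths of such controls. For ensembles $x=(x^1,\dots,x^N)$ and $y=(y^1,\dots,y^N)$ put
\[
d_N(x,y)=\inf\{\ell(P):\ P(x^k)=y^k,\ k=1,\dots,N\}.
\]
This is the sub-Riemannian distance in the space of ensembles, and also the minimal steering time under the constraint $|u|\le1$. An ensemble, or a finite set, is \emph{$\delta$-separated} if its points are at mutual distances at least $\delta$. We always take $\delta\le1/2$. The quantity to be determined is
\[
D(N,\delta)=\sup\{d_N(x,y):\ x,y\ \text{are $\delta$-separated}\}.
\]

The known controllability theorems for finite families of vector fields, such as \cite{AS20,AS,CLT,GV,AK,JC}, rest on rank or density arguments and give no rate in $N$. Constructive results exist for ReLU networks \cite{RZ,AHZ}. They count switchings, and they use an infinite family of fields, each vanishing on a half-space, to move some points while the others stay at rest. A nonzero analytic field cannot vanish on an open set, so that method does not apply to \eqref{sys}.

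We show that the answer is $N^{1/(d+1)}+\log(1/\delta)$. This holds up to constants for the systems of \cite{AS} on $\T^d$ and $\mathbb S^2$ (Theorem \ref{examples}), and up to a factor $\log N$ for every system with a dense Lie algebra (Theorem \ref{main}). In particular the exponent does not depend on the number of controls or on the choice of the fields.

The exponent has a simple explanation. A control of length $L$ consists of $L$ pieces of unit length. The flow magnifies perturbations by at most $e^{CL}$, and an analytic map has about $L^d$ Taylor coefficients above the level $e^{-CL}$. So there are about $L^{d+1}$ effective parameters. The lower bound makes this count precise. The main work is to show that all these parameters can be used, wherever the points lie.

Several tools are borrowed. The count is the entropy estimate of Kolmogorov and Tikhomirov \cite{KT}. Multiplication by functions is expressed through Lie brackets by Razmyslov's method \cite{Raz}. We separate points by means of negative moments of the two-point motion, as in the theory of stochastic flows \cite{BS,DKK}. The removal of the logarithm uses a curve of finite length that is not pluripolar, a phenomenon known from the work of Diederich and Forn\ae ss \cite{DF}.

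\section{The cost of finite ensemble controllability}

We work under one of two assumptions. The second implies the first.

\begin{asmp}[density]\label{dense}
$\Lie\{f_1,\dots,f_r\}$ is dense in the space of smooth vector fields on $M$ in the $C^\infty$ topology.
\end{asmp}

\begin{asmp}[M\"obius subsystem]\label{mob}
$M$ is a product of unit spheres (circles are allowed), and $\Lie\{f_1,\dots,f_r\}$ contains all polynomial vector fields tangent to $M$. Moreover, some of the $f_j$ generate the Lie algebra of the product of the M\"obius groups of the factors.
\end{asmp}

\begin{thm}[cost of steering $N$ points]\label{main}
Let Assumption \ref{dense} hold. There are $c,C>0$ such that for all $N\ge2$ and $0<\delta\le cN^{-1/d}$,
\[
c\Big(N^{\frac1{d+1}}+\log\frac1\delta\Big)\le D(N,\delta)\le
C\Big(N^{\frac1{d+1}}\log N+\log\frac1\delta\Big).
\]
The upper bound holds for all $\delta\le1/2$. Under Assumption \ref{mob} it holds without the factor $\log N$.
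\end{thm}

To treat the two cases together we put $\gamma=1/(d+1)$ and
\[
\Lambda(K)=K\ \text{ under Assumption \ref{mob}},\qquad
\Lambda(K)=K\log(2K)\ \text{ otherwise}.
\]
The letters $c,C$ denote positive constants which depend only on the fixed data and may change from line to line. We write $P^*Y=(DP)^{-1}(Y\circ P)$. A \emph{bracket of length $m$} is a field $\ad f_{i_1}\cdots\ad f_{i_{m-1}}f_{i_m}$.

We use the following standard facts. First, $\ell(PQ)\le\ell(P)+\ell(Q)$ and $\ell(P^{-1})=\ell(P)$. Second, by Gronwall's inequality $P$ is $e^{C\ell(P)}$-Lipschitz and its $C^4$ norm is at most $Ce^{C\ell(P)}$. Third, there is $s_0>0$ such that the flows of all controls of length at most $s_0$, complex-valued ones included, are holomorphic and uniformly bounded on a fixed complex neighbourhood of $M$. They depend holomorphically on parameters. We take $s_0$ so small that the real flows among them are $2$-Lipschitz.

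The lower bound needs neither assumption, and it holds for the overwhelming majority of targets.

\begin{prop}[volume of attainable sets]\label{lower}
Let $p:M\to\mathcal C$ be a Lipschitz map into a closed Riemannian manifold of positive dimension. For $N\ge C$ and every $x\in M^N$, the set
\[
\big\{\big(p(Px^1),\dots,p(Px^N)\big):\ \ell(P)\le cN^\gamma\big\}\subset\mathcal C^N
\]
has normalized volume at most $\exp(-cN^{1+\gamma})$.
\end{prop}

\begin{proof}
Let $\mathcal P$ be the set of flow maps of controls of length at most $s_0$. Expand its elements in Taylor series in finitely many charts, truncate at degree $C\log(1/\eta)$, and round the coefficients to precision $\eta^C$. This shows that $\mathcal P$ contains a uniform $\eta$-net with at most $\exp(C\log^{d+1}(1/\eta))$ elements.

If $\ell(P)<ns_0$, then $P$ is a composition of $n$ elements of $\mathcal P$. Take $\eta=4^{-n}$ and replace each factor by a nearest element of the net. The composition changes by at most $2^n\eta=2^{-n}$. Hence the set of outputs of all such $P$ has volume at most
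\[
\exp(Cn^{d+2})\,(C2^{-n})^N .
\]
Take $n=\lfloor c'N^\gamma\rfloor$ with $c'$ small. For large $N$ the bound is then at most $2^{-nN/2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
If $\delta\le cN^{-1/d}$, then $N$ balls of radius $\delta$ cover at most half of the volume of $M$. So the $\delta$-separated ensembles have normalized volume at least $2^{-N}$. Proposition \ref{lower}, with $p$ the identity, gives $D(N,\delta)\ge cN^\gamma$ for large $N$.

There are also $\delta$-separated ensembles with $\dist(x^1,x^2)=\delta$ and $\dist(y^1,y^2)=\operatorname{diam}M$. The Lipschitz bound gives $D(N,\delta)\ge c\log(1/\delta)$, which covers bounded $N$ as well.
\end{proof}

Sections \ref{lie}--\ref{global} prove the upper bound. Assumption \ref{dense} is in force from now on.

\section{Quantitative Lie algebraic methods}\label{lie}

We begin with two lemmas whose proofs are in the Appendix.

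\begin{lem}[multiplication by brackets]\label{mult}
There is an analytic embedding $h=(h_1,\dots,h_\nu):M\to\R^\nu$ such that each operator $Y\mapsto h_iY$ belongs to the associative algebra generated by $\ad f_1,\dots,\ad f_r$.
\end{lem}

Fix finitely many brackets $V_j$ which span every tangent space. We call $h^\alpha V_j$ a \emph{monomial field} of degree $|\alpha|$. Applying the lemma $|\alpha|$ times, we find that for $|\alpha|\le K$, $K\ge1$,
\begin{equation}\label{mono}
h^\alpha V_j=\sum_a c_aZ_a,\qquad \sum_a|c_a|\le C^K,
\end{equation}
where the $Z_a$ are brackets of length at most $CK$. A first consequence is a crude bound for the cost of approximating a fixed flow.

\begin{lem}[approximation of flows]\label{approx}
Let $Y$ be a smooth vector field. For each sufficiently small $\eps>0$ there are attainable $Q_t$, $|t|\le1$, with $\ell(Q_t)\le\exp(\eps^{-1/2})$, such that $(t,x)\mapsto Q_t(x)$ is $\eps$-close to $(t,x)\mapsto e^{tY}(x)$ in $C^1$.
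\end{lem}

Elsewhere we do not realize long brackets by commutators of flows, which would cost too much. We use them only to show that certain first-order variations are not too small.

\begin{lem}\label{two}
Let $\xi$ be a linear functional of norm at most $1$ on the $C^1$ vector fields. Let $0<s\le s_0$ and
\[
\sigma=\sup\{|\xi(P^*f_j)|:\ \ell(P)\le s,\ 1\le j\le r\}.
\]
Then $|\xi(Z)|\le(Cm/s)^m\sigma^{1/2}$ for every bracket $Z$ of length at most $m$.
\end{lem}

\begin{proof}
Since $\sigma\le C$, the claim is clear for length $1$. Let $Z=\ad f_{i_1}\cdots\ad f_{i_k}f_j$ with $1\le k<m$. The function
\[
\Phi(t)=\xi\big((e^{t_1f_{i_1}})^*\cdots(e^{t_kf_{i_k}})^*f_j\big)
\]
is holomorphic and bounded by $C$ for $\sum|t_i|<s_0$. Its Taylor coefficient at $t_1\cdots t_k$ is $\xi(Z)$.

For $\omega\in\{\pm1\}^k$, the function $\tau\mapsto\Phi(\tau s\omega/k)$ is bounded by $C$ in the unit disc and by $\sigma$ on its real diameter. The two-constants theorem \cite{Ran}, applied in each half-disc, bounds it by $C\sigma^{1/2}$ in a fixed smaller disc. So its $k$-th Taylor coefficient is at most $C^{k}\sigma^{1/2}$ in modulus. Multiply this coefficient by $\omega_1\cdots\omega_k$ and average over $\omega$. The result is $(s/k)^k\xi(Z)$.
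\end{proof}

\begin{defn}[tours]
A \emph{tour} is a finite sequence $\cF=(F_0,\dots,F_n)$ of attainable diffeomorphisms with $F_0=F_n=I$. Its \emph{length} is $\sum_a\ell(F_aF_{a-1}^{-1})$. Its \emph{set of variations} is
\[
\cV(\cF)=\Big\{\sum_{a,j}c_{aj}F_a^*f_j:\ \sum_{a,j}|c_{aj}|\le1\Big\}.
\]
\end{defn}

Lengths add under concatenation of tours. For attainable $A$, the tour $\cF A=(I,F_0A,\dots,F_nA,I)$ is longer than $\cF$ by $2\ell(A)$, and $\cV(\cF A)\supset A^*\cV(\cF)$.

\begin{prop}[high degrees at bounded cost]\label{detect}
There is a set $\cK$ of attainable diffeomorphisms with the following properties.

i) Every finite subset of $\cK$ lies on a tour of length at most $C$.

ii) For each $C_1$ there is $C_2$ such that the following holds for all large $K$. Let $\xi$ be as in Lemma \ref{two}, and suppose that $|\xi(W)|\ge e^{-C_1K}$ for a monomial field $W$ of degree at most $C_1K$. Then
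\[
|\xi((P\mu)^*f_j)|\ge e^{-C_2\Lambda(K)}
\]
for some $j$, some $\mu\in\cK$ and some $P$ with $\ell(P)\le K^{-d-1}$.

Under Assumption \ref{mob}, here and in Section \ref{local}, monomial fields are formed with the standard embedding $h$ and with $V_j=\nabla h_j$.
\end{prop}

\begin{proof}
In the general case take $\cK=\{I\}$. By \eqref{mono} and Lemma \ref{two} with $s=K^{-d-1}$, we have $e^{-C_1K}\le K^{CK}\sigma^{1/2}$, which is the claim.

Let Assumption \ref{mob} hold. Write $x=(x_1,\dots,x_q)$, where $x_i$ lies on the $i$-th sphere, and split $a\in\R^\nu$ in the same way. For small $a$ let $\mu_a$ be the product of the Lorentz boosts of the spheres with velocities $a_i$. It depends smoothly on $a$ and satisfies
\[
(1-a_i\cdot x_i)\,\big(1+a_i\cdot\mu_a(x)_i\big)=1-|a_i|^2 .
\]
The fields $V_j$ belong to the M\"obius algebra, which is invariant under $\mu_a$. Therefore
\[
V_j\prod_i(1-a_i\cdot x_i)^{-1}=\mu_a^*Z_a ,
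\]
where $Z_a$ is a tangent polynomial field of bounded degree with bounded coefficients. Thus $Z_a$ is a combination, with bounded coefficients, of a fixed finite list of brackets.

The ball-box theorem in the M\"obius group gives $\ell(\mu_a\mu_{a'}^{-1})\le C|a-a'|^\beta$ for some $\beta>0$. Fix a small $b>0$. Let $E\subset[-b,b]$ be a self-similar Cantor set with two pieces of ratio $\lambda$, where $2^\nu\lambda^\beta<1$. Put $\cK=\{\mu_a:a\in E^\nu\}$. Order a finite subset of $E^\nu$ so that the points of each cylinder set are consecutive. The resulting tour has length at most $C\sum_n2^{\nu n}\lambda^{\beta n}\le C$. This proves i).

The function $\Phi(a)=\xi\big(V_j\prod_i(1-a_i\cdot x_i)^{-1}\big)$ is holomorphic and bounded by $C$ in the polydisc of radius $2b$. Its Taylor coefficient at $a^\alpha$ is a positive integer multiple of $\xi(h^\alpha V_j)$. The set $E$ has positive Hausdorff dimension, hence positive logarithmic capacity. Applying the two-constants theorem in one variable after another, we bound $\Phi$ in the polydisc of radius $b$ by $C(\sup_{E^\nu}|\Phi|)^\kappa$, with a fixed $\kappa>0$. Cauchy's inequalities give
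\[
|\xi(h^\alpha V_j)|\le C^{|\alpha|+1}\Big(\sup_{a\in E^\nu}|\xi(\mu_a^*Z_a)|\Big)^\kappa .
\]
So $|\xi(\mu^*Z)|\ge e^{-CK}$ for some $\mu\in\cK$ and some bracket $Z$ of bounded length. Apply Lemma \ref{two} to a constant multiple of $\xi\circ\mu^*$, with $s=K^{-d-1}$. It gives $\sigma\ge e^{-CK}$.
\end{proof}

\section{Spreading an ensemble over the manifold}

The given points may be clustered or may lie along a curve. We show that most of them can be spread, at low cost, to the optimal spacing $N^{-1/d}$.

\begin{prop}[spreading]\label{spread}
There is $c_1>0$ such that the following holds for every set $X\subset M$ of at most $N$ points.

i) If $X$ is $\delta$-separated, then $P(X)$ is $c_1N^{-2}$-separated for some $P$ with $\ell(P)\le C\log(1/\delta)$.

ii) Let $X$ be $c_1N^{-2}$-separated, let $0<\theta<1$, and let $N\ge N_0(\theta)$. Then there is $P$ with $\ell(P)\le N^\gamma$ such that all but at most $\theta N$ points of $P(X)$ are at distance at least $c(\theta/N)^{1/d}$ from every other point of $P(X)$.
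\end{prop}

We need a lemma, proved in the Appendix.

\begin{lem}[expansion on average]\label{expand}
There is a finite list of compositions $S$ of flows of smooth divergence-free fields such that, for every unit tangent vector $v$, the average of $|DS\,v|^{-1}$ over the list is at most $1/8$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{spread}]
Put $H(x,y)=\dist(x,y)^{-1}$, and let $S$ be a uniformly random member of the list. There is $a>0$ such that $\mathbb E\,H(Sx,Sy)\le H(x,y)/4$ whenever $\dist(x,y)\le2a$.

Choose divergence-free fields $Y_1,\dots,Y_m$ whose values span $T_xM\times T_yM$ whenever $\dist(x,y)\ge a$. Put $T_t=e^{t_1Y_1}\circ\dots\circ e^{t_mY_m}$, with $t$ uniform in $[-1,1]^m$ and independent of $S$. After the $Y_i$ are multiplied by a small constant, $T_t$ is $C^1$-close to the identity. Moreover, for $\dist(x,y)\ge a$, the map $t\mapsto(T_tx,T_ty)$ is then uniformly bi-Lipschitz in some $2d$ of the coordinates of $t$, the others being frozen. So the random map $R=S\circ T_t$ has two properties:
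\begin{itemize}
\item[(a)] if $\dist(x,y)<a$, then $\mathbb E\,H(Rx,Ry)\le H(x,y)/2$;
\item[(b)] if $\dist(x,y)\ge a$, then $H(Rx,Ry)\le C$, and the law of $(Rx,Ry)$ has density at most $C$.
\end{itemize}
Replace every flow in $R$ by its approximation from Lemma \ref{approx}. For small $\eps$, properties (a) and (b) persist with uniform constants. The new map has $\ell(R)\le C\exp(\eps^{-1/2})$ and Jacobian $1+O(\eps)$. Let $P_n$ be a composition of $n$ independent copies of it.

i) Keep $\eps$ fixed. By (a) and (b), $\mathbb E\,H(P_nx,P_ny)\le2^{-n}H(x,y)+C$. Take $n=\lceil\log_2(1/\delta)\rceil$. The sum of $H$ over the pairs of points of $P_n(X)$ has expectation at most $CN^2$. Any realization for which the sum is at most $CN^2$ will do.

ii) Take $\eps=1/\log N$ and $n=\lceil6\log_2N\rceil$. For large $N$,
\[
\ell(P_n)\le Ce^{\sqrt{\log N}}\log N\le N^\gamma .
\]
Fix distinct $x,y\in X$, and let $\tau$ be the first $k\ge0$ with $\dist(P_kx,P_ky)\ge a$. By (a),
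\[
\mathbb P(\tau\ge n)\le C2^{-n}H(x,y)\le N^{-3}.
\]
Conditionally on $\tau=k<n$, the pair has density at most $C$ at time $k+1$, by (b). The later maps are independent of the earlier ones, and they multiply this bound by at most $(1+C\eps)^{2n}\le C$. Hence, for every $\varrho>0$,
\[
\mathbb P\big(\dist(P_nx,P_ny)<\varrho\big)\le C\varrho^d+N^{-3}.
\]
The expected number of points having a neighbour closer than $\varrho$ is thus at most $CN^2\varrho^d+1/N$. For $\varrho=c(\theta/N)^{1/d}$ and large $N$ this is at most $\theta N$.
\end{proof}

\section{Local controllability in the space of ensembles}\label{local}

For a finite set $S\subset M$, let $J^0_SY$ and $J^1_SY$ be the families of values and of $1$-jets of $Y$ at the points of $S$. We compute them in normal coordinates at these points and measure them by the maximum over $S$.

\subsection{From variations to flows}

\begin{lem}\label{ift}
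Let $L\ge1$, let $|S|\le e^L$, and let $J$ be $J^0_S$ or $J^1_S$. Suppose that a tour $\cF$ has length at most $L$ and that $J\cV(\cF)$ contains the ball of radius $e^{-L}$. Then for every $Y\in\cV(\cF)$ and $0<\eps\le e^{-CL}$ there is $P$ with $\ell(P)\le L+1$ such that
\[
J(P-I)=\eps JY,\qquad P=I+\eps Y+O(e^{CL}\eps^2)\ \text{ uniformly on }M .
\]
\end{lem}

\begin{proof}
For $c=(c_{aj})$ put $Y_c=\sum c_{aj}F_a^*f_j$ and $|c|=\sum|c_{aj}|$. Follow the tour, and on arriving at $F_a$ insert the flows $e^{c_{aj}f_j}$, $j=1,\dots,r$. The resulting map $P_c$ has $\ell(P_c)\le L+|c|$. It is the composition of the flows $e^{c_{aj}F_a^*f_j}$, and the fields $F_a^*f_j$ have $C^3$ norms at most $e^{CL}$. So, in local coordinates,
\[
\|P_c-I-Y_c\|_{C^1}\le e^{C_1L}|c|^2\qquad\text{for }|c|\le e^{-C_1L}.
\]
Choosing preimages of basis vectors, we get a linear map $R$ with $JY_{Rv}=v$ and $|Rv|\le Ce^{2L}|v|$. Write $Y=Y_{c^0}$ with $|c^0|\le1$. For $|v|\le4e^{C_1L}\eps^2$ put $c=\eps c^0+Rv$; then $|c|\le2\eps$. The continuous map $v\mapsto-J(P_c-I-Y_c)$ sends this ball into itself. At a fixed point, $J(P_c-I)=JY_c-v=\eps JY$.
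\end{proof}

\subsection{Well separated sets}

We now magnify about $K$ small regions of $M$, one after another. In each of them, polynomials of degree about $K$ distinguish about $K^d$ points.

\begin{prop}\label{sep}
There is $A_0$ such that the following holds for every large odd $K$ and every set $X$ of at most $K^{d+1}$ points. There is a tour $\cF$ of length at most $C\Lambda(K)$ such that, for every $A_0K^{-1-1/d}$-separated subset $S\subset X$, the set $J^1_S\cV(\cF)$ contains the ball of radius $e^{-C\Lambda(K)}$.
\end{prop}

\begin{proof}
Put $\rho=K^{-1/d}$ and $\eta=\rho/K$.

\emph{Step 1: magnifications.} Fix $o\in M$. By density, the system is bracket generating on the frame bundle. So the Rashevsky--Chow theorem gives an attainable $Q$ with $Q(o)=o$ and $DQ(o)=2\,\mathrm{Id}$. By Poincar\'e's linearization theorem, $Q$ is multiplication by $2$ in a chart at $o$.

Let $\{z_a\}$ be a maximal $\rho$-separated subset of $M$; it has at most $CK$ points. Choose $U_a$ with $U_a(z_a)=o$ and $\ell(U_a)\le C$. Put $F_a=Q^kU_a$, where $2^{k}\rho$ is between a small constant and twice that constant. Then $\ell(F_a)\le C\log K$, and on the ball $B(z_a,5\rho)$
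\begin{equation}\label{zoom}
|DF_a|\le C\rho^{-1},\qquad |(DF_a)^{-1}|\le C\rho,\qquad |D^2F_a|\le C\rho^{-2}.
\end{equation}
In general, the $F_a$ lie on a tour of length $CK\log K$ which returns to $I$ after each visit.

Under Assumption \ref{mob}, take for $Q$ a product of M\"obius dilations and for $U_a$ products of rotations. Join $z_a$ and $z_b$ by an edge if $\dist(z_a,z_b)\le3\rho$; this graph is connected. For each edge, \eqref{zoom} shows that the derivative of the M\"obius map $F_bF_a^{-1}$ is bounded above and below on a ball of fixed radius. Such maps form a relatively compact subset of the M\"obius group, so $\ell(F_bF_a^{-1})\le C$. Walking around a spanning tree gives a tour of length $CK$.

In both cases the $F_a$ lie on a tour of length at most $C\Lambda(K)$.

\emph{Step 2: peak fields.} Write $|Y|_{x,\eta}=|Y(x)|+\eta|\nabla Y(x)|$. Let $S\subset X$ be $A_0\eta$-separated, let $z\in S$, and prescribe a $1$-jet at $z$ of norm $|\cdot|_{z,\eta}$ equal to $1$. Take $F=F_a$ with $\dist(z,z_a)\le\rho$, and put $y=F(z)$. By \eqref{zoom}, for every field $W$,
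\begin{equation}\label{scale}
c\rho|W|_{Fx,1/K}\le|F^*W|_{x,\eta}\le C\rho|W|_{Fx,1/K},\qquad x\in B(z,\rho).
\end{equation}
Pulling back paths that start at $y$, we also obtain
\begin{equation}\label{far}
\dist(Fx,y)\ge c\min\{1,\dist(x,z)/\rho\},\qquad x\in M .
\end{equation}
Choose $Z=\sum_ja_jV_j$, with the $a_j$ affine in $h$, so that $F^*Z$ has the prescribed jet at $z$. By \eqref{scale} this can be done with $|a_j(y)|\le C/\rho$ and with slopes at most $CK/\rho$. For an integer $m$ to be fixed, put
\[
\psi(x)=\Big(\frac{\sin(K\arcsin t)}{Kt}\Big)^m,\qquad
t=\frac{|h(x)-h(y)|}{2\operatorname{diam}h(M)} .
\]
As $K$ is odd, $\psi$ is a polynomial in $h$ of degree at most $mK$, with coefficients at most $C_m^K$. We have $\psi(y)=1$, $d\psi(y)=0$, and
\[
|\psi Z|_{x,1/K}\le C_m\rho^{-1}\big(1+K\dist(x,y)\big)^{1-m}.
\]
The field $Y=F^*(\psi Z)$ has the prescribed jet at $z$. For $x\in B(z,\rho)$, \eqref{scale} and \eqref{far} give
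\[
|Y|_{x,\eta}\le C_m\big(1+\dist(x,z)/\eta\big)^{1-m}.
\]
For the other $x$, \eqref{far} and $\ell(F)\le C\log K$ give $|Y|_{x,\eta}\le C_mK^{C-m}$, with $C$ independent of $m$. Hence, for $m>d+1$,
\[
\sum_{x\in S\setminus\{z\}}|Y|_{x,\eta}\le C_mA_0^{1-m}+C_mK^{d+1+C-m}.
\]
Fix $m$ large, and then $A_0$ large. For all large $K$ the sum is at most $1/2$.

\emph{Step 3: duality.} Let $\xi=\sum_{z\in S}\xi_z$ be a functional of norm $1$ on the $1$-jets at $S$. Choose $z$ for which $\xi_z$ is largest in the norm dual to $|\cdot|_{z,\eta}$. This largest norm is at least $1/|S|$. Apply Step 2 to a jet at which it is attained. We get
\[
|\xi(F^*(\psi Z))|\ge\tfrac12K^{-d-1}.
\]
So $|\xi(F^*W)|\ge e^{-CK}$ for a monomial field $W$ of degree at most $CK$. The functional $\xi\circ F^*$ has norm at most $K^C$ on $C^1$ fields. Proposition \ref{detect} now gives
\begin{equation}\label{dual}
|\xi((P\mu F_a)^*f_j)|\ge e^{-C\Lambda(K)}
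\end{equation}
for some $a$, $j$, $\mu\in\cK$ and $P$ with $\ell(P)\le K^{-d-1}$.

\emph{Step 4: one tour for all $\xi$ and $S$.} Let $\Sigma$ be the set of all vectors $J^1_X((P\mu F_a)^*f_j)$, with $a,j,\mu,P$ in these ranges. It is bounded, and its span has dimension $n\le CK^{d+1}$. Choose a basis of the span from $\Sigma$ whose determinant, in modulus, is at least half the supremum. By Cramer's rule, every element of $\Sigma$ has coordinates at most $2$ in this basis. So, for every $S$ and $\xi$, inequality \eqref{dual} holds for one of the $n$ basis elements, up to a factor $2n$.

Let $\cF$ visit the corresponding $n$ maps $P\mu F_a$ as follows. Follow the tour of Step 1. At the first visit to each $F_a$, make an excursion through the required maps $\mu F_a$; by Proposition \ref{detect} i) it has length at most $C$. From each $\mu F_a$, go to the required maps $P\mu F_a$ and back. The total length is at most
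\[
C\Lambda(K)+CK+2nK^{-d-1}\le C\Lambda(K).
\]
Every unit functional takes a value at least $e^{-C\Lambda(K)}$ on the compact symmetric convex set $J^1_S\cV(\cF)$. The separation theorem completes the proof.
\end{proof}

\subsection{Arbitrary sets}

Spreading leaves a small proportion of the points badly placed. We treat them by induction, and the difficulty is to move them without disturbing the others.

For a finite set $X$, let $w(X)$ be the infimum of the numbers $L\ge1$ with the following property: there is a tour $\cF$ of length at most $L$ such that $J^0_X\cV(\cF)$ contains the ball of radius $e^{-L}$. Passing from $\cF$ to $\cF P$ shows that
\begin{equation}\label{move}
w(X)\le w(P(X))+C\ell(P).
\end{equation}

\begin{prop}\label{all}
Every $\delta$-separated set $X$ of at most $N$ points satisfies $w(X)\le C\big(\Lambda(N^\gamma)+\log(1/\delta)\big)$.
\end{prop}

\begin{proof}
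Let $w_N$ be the supremum of $w$ over the $c_1N^{-2}$-separated sets of at most $N$ points. It is finite, by Proposition \ref{sep} with $K$ large. By \eqref{move} and Proposition \ref{spread} i),
\begin{equation}\label{reduce}
w(X)\le w_N+C\log(1/\delta)
\end{equation}
for every $\delta$-separated set of at most $N$ points.

Fix $\theta$ by $(2\theta)^\gamma=1/4$, and abbreviate $\Lambda=\Lambda(N^\gamma)$. We shall prove that, for large $N$,
\begin{equation}\label{rec}
w_N\le2w_{\lfloor2\theta N\rfloor}+C\Lambda .
\end{equation}
Since $2\Lambda((2\theta N)^\gamma)\le\Lambda/2$, induction then gives $w_N\le C\Lambda$, and the proposition follows from \eqref{reduce}.

Let $X$ be one of the sets in the definition of $w_N$. By \eqref{move} and Proposition \ref{spread} ii), we may replace it, at the price $C\Lambda$, by a set with the following structure:
\begin{itemize}
\item $X=G\sqcup B$, with $|B|\le\theta N$;
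\item each point of $G$ is at distance at least $cN^{-1/d}$ from all other points of $X$;
\item $X$ is $e^{-C\Lambda}$-separated.
\end{itemize}
Apply Proposition \ref{sep} with $K$ a sufficiently large multiple of $N^\gamma$, rounded to an odd integer. We get a tour $\cF_1$ of length at most $C\Lambda$ which serves $G$ and all the sets $G\cup\{b\}$, $b\in B$. If $B$ is empty, we are done.

\emph{A map which is trivial to first order on $G$ and moves all of $B$.} For each $b\in B$ there is $Y_b\in\cV(\cF_1)$ with $J^1_GY_b=0$ and $|Y_b(b)|\ge e^{-C\Lambda}$. Put $Y=N^{-1}\sum_bt_bY_b$, with the $t_b$ independent and uniform in $[-1,1]$. Conditioning on the other coefficients, we see that the event $|Y(b)|<|Y_b(b)|/(2N^2)$ has probability at most $1/(2N)$. So there is $Y\in\cV(\cF_1)$ with
\[
J^1_GY=0,\qquad e^{-C\Lambda}\le|Y(b)|\le e^{C\Lambda}\quad\text{for all }b\in B .
\]
Apply Lemma \ref{ift} to $Y$, with $J=J^1_G$ and $\eps=e^{-C'\Lambda}$, where $C'$ is large. We obtain a map $A$ with $\ell(A)\le C\Lambda$ such that
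\begin{equation}\label{fix}
A(z)=z,\qquad DA(z)=\mathrm{Id}\qquad\text{for all }z\in G .
\end{equation}
It moves each $b\in B$ by at least $e^{-C\Lambda}$, and by less than a third of the separation of $X$. Hence $B$ and $A(B)$ are disjoint, and their union is $e^{-C\Lambda}$-separated.

\emph{The induction step.} The set $B\cup A(B)$ has at most $2\theta N$ points. By \eqref{reduce} there are $L_2\le w_{\lfloor2\theta N\rfloor}+C\Lambda$ and a tour $\cF_2$ of length at most $L_2$ whose variations realize all data of size $e^{-L_2}$ on this set.

Let $v$ be a family of tangent vectors of norm at most $1$ at the points of $X$. Choose $Y_1\in e^{C\Lambda}\cV(\cF_1)$ equal to $v$ on $G$. Its values on $B$ are at most $e^{C\Lambda}$. Choose $Z\in e^{L_2+C\Lambda}\cV(\cF_2)$ equal to $v-Y_1$ on $B$ and to $0$ on $A(B)$. Then $A^*Z=0$ on $B$, while $A^*Z=Z$ on $G$ by \eqref{fix}. Therefore
\[
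Y_1+Z-A^*Z=v\quad\text{on all of }X .
\]
This field lies in $e^{L_2+C\Lambda}\cV(\cF)$, where $\cF$ is the concatenation of $\cF_1$, $\cF_2$ and $\cF_2A$. The length of $\cF$ is at most $2L_2+C\Lambda$. This proves \eqref{rec}.
\end{proof}

Proposition \ref{all} and Lemma \ref{ift}, with $J=J^0_X$, give the local form of the main result.

\begin{thm}[ball-box estimate for ensembles]\label{box}
There is $C_*$ with the following property. Let $x$ be a $\delta$-separated ensemble of $N$ points, and put $L=\Lambda(N^\gamma)+\log(1/\delta)$. If $\dist(x^k,y^k)\le e^{-C_*L}$ for all $k$, then $d_N(x,y)\le C_*L$.
\end{thm}

\section{From local to global controllability}\label{global}

The box in Theorem \ref{box} is exponentially small. However, the theorem applies to all ensembles, including those pressed against a curve. An anisotropic contraction therefore reduces large displacements to small ones.

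\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $x,y$ be $\delta$-separated, and put $L=\Lambda(N^\gamma)+\log(1/\delta)$. Fix a chart containing the closed Euclidean ball $\mathbb B$ of radius $10$.

\emph{Step 1: entering the chart.} For each $z\in M$, some composition of flows maps both $z$ and the closed unit ball into the open unit ball. By Lemma \ref{approx} and compactness, there are finitely many attainable maps which send the unit ball into itself, and such that every point of $M$ is sent into this ball by one of them. Given a finite set, one of these maps captures a fixed proportion of its points that are still outside. So $C\log N$ steps bring all the points inside, and they decrease the separation by at most a factor $N^{C}$. We do this for $x$ and for $y$. Since $\log N\le CL$, we may assume that both ensembles lie in the unit ball.

\emph{Step 2: contraction.} Fix $0<\lambda\le1/100$ with $3\lambda\le3^{-C_*-1}$. The linear map $\operatorname{diag}(1/2,\lambda,\dots,\lambda)$ on $\mathbb B$ is the restriction of a flow on $M$. So there is an attainable $T$ which is $\lambda$-close to it in $C^1(\mathbb B)$. In particular $T(\mathbb B)\subset\mathbb B$.

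Consider the cone $\Gamma=\{v:v_1\ge|v|/10\}$. For $z,z'\in\mathbb B$ put $v=z-z'$ and $v'=Tz-Tz'$. Then $|v_1'-v_1/2|\le\lambda|v|$, and the component of $v'$ orthogonal to the first axis is at most $2\lambda|v|$. It follows that:
\begin{itemize}
\item if $v\in\Gamma$, then $v'\in\Gamma$ and $v_1'\ge v_1/3$;
\item if $v'\notin\pm\Gamma$, then $v\notin\pm\Gamma$ and $|v'|\le3\lambda|v|$.
\end{itemize}
Let $\pi_1$ be the first coordinate of $T^n$, where $n$ is chosen below. By iteration,
\begin{align}
z-z'\in\Gamma\ &\Longrightarrow\ \pi_1(z)-\pi_1(z')\ge3^{-n}(z_1-z_1'),\label{mon}\\
\pi_1(z)=\pi_1(z')\ &\Longrightarrow\ |T^nz-T^nz'|\le20(3\lambda)^n .\label{con}
\end{align}
Define $\pi_2$ in the same way, with the second coordinate in place of the first.

Put $\sigma=ce^{-C_*L}$ and $\eta=\sigma/(2N)$. Call an ensemble in $\mathbb B$ \emph{$\pi_i$-separated} if the values of $\pi_i$ at its points differ pairwise by at least $3^{-n}\eta$.

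Let $z,z'$ be $\pi_1$-separated ensembles with $\pi_1(z^k)=\pi_1(z'^k)$ for all $k$. Then $T^nz$ is $c3^{-n}\eta$-separated. By \eqref{con}, Theorem \ref{box} applies to $T^nz$ and $T^nz'$ provided that
\[
C\,3^{-n(C_*+1)}\le\big(c3^{-n}\eta\,e^{-\Lambda(N^\gamma)}\big)^{C_*}.
\]
This holds for $n=\lceil C'L\rceil$ with $C'$ large. For this $n$,
\begin{equation}\label{leaf}
d_N(z,z')\le2n\,\ell(T)+d_N(T^nz,T^nz')\le CL .
\end{equation}
The same is true for $\pi_2$.

\emph{Step 3: three moves.} By Theorem \ref{box}, at cost $CL$ we can shift each $x^k$ along the first axis by any amount in $[0,\sigma]$. By \eqref{mon}, the value $\pi_1(x^k)$ then sweeps an interval of length at least $3^{-n}\sigma$. Choosing the shifts one after another, we make $x$ $\pi_1$-separated. We do the same for $y$. All points stay in the ball of radius $2$.

Put $t_k=\pi_2(0,k/N,0,\dots,0)$. By \eqref{mon} these numbers differ pairwise by at least $3^{-n}/N$. Consider the square $[-4,4]^2\times\{0\}\subset\mathbb B$. Again by \eqref{mon}, the function $\pi_1-\pi_1(x^k)$ is positive on its right side and negative on its left side. Likewise $\pi_2-t_k$ is positive on the top side and negative on the bottom side. The Poincar\'e--Miranda theorem gives a point $\hat x^k$ with
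\[
\pi_1(\hat x^k)=\pi_1(x^k),\qquad\pi_2(\hat x^k)=t_k .
\]
Define $\hat y^k$ similarly. Now \eqref{leaf} applies to $(x,\hat x)$ with $\pi_1$, to $(\hat x,\hat y)$ with $\pi_2$, and to $(\hat y,y)$ with $\pi_1$. Hence $d_N(x,y)\le CL$.
\end{proof}

\section{Systems on the tori $\T^d$ and on the sphere $\mathbb S^2$}

The system of \cite{AS} on $\T^d$, $d\ge2$, is
\begin{equation}\label{torus}
\dot\varphi_k=u_{0k}+u_{1k}\sin\varphi_k+u_{2k}\sin2\varphi_k+v_k\sum_{j=1}^d\sin\varphi_j,
\qquad k=1,\dots,d .
\end{equation}
The system of \cite[Theorem 6.10]{AS} on $\mathbb S^2$ has seven fields. Five are the Hamiltonian fields of three independent linear harmonics, a quadratic harmonic and a cubic harmonic. The other two are the gradients of a linear and of a quadratic harmonic.

\begin{thm}[exact order of the cost]\label{examples}
For system \eqref{torus}, and for the system on $\mathbb S^2$ (where $d=2$),
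\[
c\Big(N^{\frac1{d+1}}+\log\frac1\delta\Big)\le D(N,\delta)\le
C\Big(N^{\frac1{d+1}}+\log\frac1\delta\Big)
\]
for all $N\ge2$ and $0<\delta\le cN^{-1/d}$. If all points of $x$ and $y$ are independent and uniformly distributed, then $cN^{1/(d+1)}\le d_N(x,y)\le CN^{1/(d+1)}$ with probability tending to $1$ as $N\to\infty$.
\end{thm}

\begin{proof}
We check Assumption \ref{mob}. On $\T^d$, the Lie algebra contains all trigonometric polynomial fields \cite[Lemma 6.5]{AS}. The fields $\partial/\partial\varphi_k$ and $\sin\varphi_k\,\partial/\partial\varphi_k$ generate the M\"obius algebra of the $k$-th circle.

On $\mathbb S^2$, the Lie algebra contains the Hamiltonian and gradient fields of all spherical harmonics \cite[Proposition 6.11]{AS}. By the Helmholtz--Hodge decomposition, these span the tangent polynomial fields. The three rotations and the gradient of a linear function generate the M\"obius algebra.

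So Theorem \ref{main} applies. A random ensemble is $N^{-2}$-separated with probability tending to $1$, which gives the upper bound in the last statement. Proposition \ref{lower} gives the lower bound.
\end{proof}

We return to the training problem of \cite{AS}. Let $\T^d=\T^n\times\T^s$ with $n,s\ge1$, and let $p$ be the projection onto $\T^s$. A control with flow map $P$ \emph{fits} the data $(x^k,c^k)\in\T^n\times\T^s$ if $p(P(x^k,0))=c^k$ for all $k$.

\begin{cor}[memory of the network]
Consider system \eqref{torus} on $[0,T]$ with $|u|\le1$, and let $T$ be large.

i) Any data with $N\le cT^{d+1}$ and $e^{-cT}$-separated inputs can be fitted.

ii) Let $N\ge CT^{d+1}$. For any inputs, independent uniform labels can be fitted with probability at most $\exp(-cN^{1+\gamma})$. This part holds for every analytic system \eqref{sys} on $\T^d$.
\end{cor}

\begin{proof}
For i), steer $(x^k,0)$ to $(x^k,c^k)$ by Theorem \ref{main} and parametrize the control with constant speed. Part ii) is Proposition \ref{lower}.
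\end{proof}

The same control bounds the functional of \cite{AS}, which is the squared discrepancy plus $\frac\beta2\int_0^T|u|^2dt$. For $\delta$-separated inputs and arbitrary labels, its infimum is at most
\[
C\beta T^{-1}\big(N^{1/(d+1)}+\log(1/\delta)\big)^2 .
\]

\begin{rem}
Jiang and Chen \cite{JC} construct, on every compact homogeneous space, two algebraic vector fields which satisfy Assumption \ref{dense}. By Theorem \ref{main}, on such spaces of dimension $d\ge2$ two controls already attain the optimal exponent.
\end{rem}

\begin{rem}
The condition $d\ge2$ is necessary, even for equally ordered ensembles. On the circle, the total variation of $\log P'$ is at most $C\ell(P)$. So it costs at least $cN$ to turn $N$ equal gaps into gaps which alternate in the ratio $1:2$.
\end{rem}

\begin{rem}
We do not know whether the factor $\log N$ can be removed under Assumption \ref{dense} alone. The system of \cite{AS} on the noncompact space $\R^d$ is not covered by our results.
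\end{rem}

\section{Appendix: proofs of technical lemmas}

\subsection{Proof of Lemma \ref{mult}}

The construction follows Razmyslov's method of alternating polynomials \cite{Raz}. Put $m=d^2+2d$. Call a multilinear polynomial in noncommuting variables \emph{balanced} if its variables split into groups of $m$ and it is alternating in each group.

\emph{If $q$ is balanced, then $q(\ad X_1,\ad X_2,\dots)$ has order zero.} Suppose there are $k$ groups. In coordinates, $q(\ad X)Y$ is a multilinear expression with constant coefficients, and each of its terms contains $km$ derivatives. Evaluate it at the origin on fields of the form $x^\alpha\partial_i$. For a nonzero result, the degrees of all the fields must add up to $km$, and the fields within a group must be distinct. There are only $d$ such fields of degree $0$ and $d^2$ of degree $1$. So the degrees in each group add up to at least $d^2+2d=m$, and $Y$ must have degree $0$. Thus $q(\ad X)$ is a field of endomorphisms of the tangent bundle.

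\emph{Some balanced polynomial gives a nonzero operator.} The projective vector fields on $\R^d$ form the algebra $\mathfrak{sl}_{d+1}(\R)$, of dimension $m$. It suffices to find $q$ which does not vanish on its adjoint representation. By multilinearity and complexification, we may work with $\mathfrak g=\mathfrak{su}(d+1)$ instead. Let $\kappa$ be the Killing form, and let $e_1,\dots,e_m$ be orthonormal for $-\kappa$. The matrices $E_i=\ad e_i$ are skew-symmetric and linearly independent. By Burnside's theorem they generate the full matrix algebra.

The Capelli sum
\[
\sum_\sigma\operatorname{sgn}\sigma\ z_0E_{\sigma(1)}z_1\cdots E_{\sigma(m)}z_m
\]
is nonzero for suitable matrix units $z_i$, since these can be chosen to pick out a nonzero $m\times m$ minor of the table of entries of the $E_i$. By multilinearity, it is also nonzero for some $z_i$ which are products of the $E_j$. So there is a multilinear polynomial $g_0(x_1,\dots,x_m;y_1,\dots,y_l)$, alternating in $x$, which does not vanish on $\ad\mathfrak g$.

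Let $g_0^{\rm rev}$ be $g_0$ with all words reversed, and put $g=g_0(x;y)\,g_0^{\rm rev}(x';y')$. Substitute $x=x'=(E_1,\dots,E_m)$, and sum over all choices $y_a=y_a'\in\{E_1,\dots,E_m\}$. Up to sign we get a sum of matrices $GG^{\top}$, not all zero. So this sum is nonzero.

It remains to express the summation by balanced polynomials. For new variables $u,v$ put
\[
D_{u,v}g=\sum_{i=1}^mg(x_1,\dots,[u,[v,x_i]],\dots,x_m;\dots).
\]
This polynomial is multilinear and is alternating in the same groups as $g$. Since $m=\dim\mathfrak g$, its value on $\ad\mathfrak g$ is $\operatorname{tr}(\ad u\ad v)\,g=\kappa(u,v)\,g$. Now put $y_1=u_1$ and $y_1'=v_1$, apply $D_{u_2,v_2}\cdots D_{u_m,v_m}$, and alternate separately in $u_1,\dots,u_m$ and in $v_1,\dots,v_m$. At $u=v=(E_1,\dots,E_m)$ the result equals
\[
\pm(m-1)!\sum_ig\big|_{y_1=y_1'=E_i}.
\]
Doing this for every pair $y_a,y_a'$, we obtain a balanced $q$ which does not vanish on $\ad\mathfrak g$.

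\emph{Scalar operators.} The operator $q(\ad X)$ is local and independent of coordinates. So its values at a point, over all smooth $X_i$, span a nonzero conjugation-invariant space of $d\times d$ matrices, the same at every point. This space either consists of scalars or contains $\mathfrak{sl}_d$. In the second case, products of values span all matrices. There is a multilinear polynomial which takes only scalar values on $d\times d$ matrices and does not vanish on them identically \cite{For,Raz}. We substitute into it suitable products of copies of $q$ in disjoint variables. In either case we obtain a multilinear polynomial in the $\ad X_i$ which acts as multiplication by a function $w_X$, and $w_X\not\equiv0$ for some $X=(X_i)$.

\emph{The embedding.} Let $z\ne z'$. By locality and independence of coordinates, we can choose smooth $X_i$ with $w_X(z)\ne0$ and with $X_1=0$ near $z'$. Then $w_X$ separates $z$ from $z'$. In particular some $w_X$ has a nonzero differential somewhere. Changing coordinates, we find for each nonzero tangent vector $v$ an $X$ with $dw_X(v)\ne0$.

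By Assumption \ref{dense}, both properties can be achieved with all $X_i$ in $\Lie\{f_1,\dots,f_r\}$. The functions $w_X$ are then analytic, and multiplication by them lies in the algebra generated by the $\ad f_j$. By compactness, finitely many of them embed $M$. \qed

\subsection{Proof of Lemma \ref{approx}}

Write $Y=\sum a_jV_j$ with smooth $a_j$, and extend the $a_j$ from $h(M)$ to a cube in $\R^\nu$. Put $K=\lceil\eps^{-1/8}\rceil$. Polynomials of degree $K$ approximate smooth functions in $C^3$ faster than any power of $1/K$, and their coefficients are at most $C^K$. So by \eqref{mono} there is a field $Y_K=\sum c_aZ_a$ with $\|Y-Y_K\|_{C^3}\le\eps^2$. The sum has at most $C^K$ terms, $|c_a|\le C^K$, and the brackets $Z_a$ have length at most $m=CK$.

Let $Z_a$ have length $k$. The corresponding iterated commutator of flows, with times $\tau_1,\dots,\tau_k$, is a word of at most $2^{k+1}$ letters. It equals $I\pm\tau_1\cdots\tau_kZ_a$ up to terms of higher order. Put $\tau_1=\pm tc_a\tau$ and $\tau_2=\dots=\tau_k=\tau$. The word is holomorphic and bounded for $|\tau|\le C^{-K}$, $|t|\le2$, and $x$ in a fixed complex neighbourhood of $M$. By Cauchy's inequalities, for $\tau=n^{-1/k}$ and $n\ge C^{K^2}$ it equals
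\[
I+n^{-1}tc_aZ_a+O\big(C^{K^2}n^{-1-1/m}\big)
\]
in the $C^2$ norm with respect to $(t,x)$.

The composition $R_t$ of these words over all $a$ differs from $e^{tY_K/n}$ by an error of the same form. The fields $Y_K$ are uniformly bounded in $C^3$. Treating $t$ as a state variable, we get from Gronwall's inequality that $Q_t=R_t^n$ is within $C^{K^2}n^{-1/m}$ of $e^{tY_K}$ in $C^1$. Take $n=\lceil\exp(C'K^3)\rceil$ with $C'$ large. For small $\eps$ the total error is less than $\eps$, and $\ell(Q_t)\le nC^K\le\exp(\eps^{-1/2})$. \qed

\subsection{Proof of Lemma \ref{expand}}

Give the unit tangent bundle its normalized volume. A matrix $A$ with $|\det A|=1$ preserves the volume of the unit ball. In polar coordinates this says that $|Av|^{-d}$ has mean $1$ on the unit sphere. So for every volume-preserving $S_0$ and every $R>0$, H\"older's inequality gives
\begin{equation}\label{hold}
\int|DS_0\,v|^{-1}dv\le R^{-1}+\operatorname{vol}\{v:|DS_0\,v|\le R\}^{1-1/d}.
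\end{equation}

Cover all but an arbitrarily small volume of $M$ by finitely many disjoint balls, taken in charts where the volume is the Lebesgue measure. In each ball, centred at the origin, let
\[
Y=\chi(|x|^2)(x_1\partial_2-x_2\partial_1),
\]
where $\chi'<0$ inside the ball and $\chi$ vanishes to infinite order on its boundary. Put $Y=0$ elsewhere. This field is divergence-free, and its flow $e^{nY}$ rotates the $(x_1,x_2)$-plane by the angle $n\chi(|x|^2)$. Hence $|De^{nY}v|\to\infty$ for almost every $v$ over the balls. So $S_0=e^{nY}$ can be chosen to make \eqref{hold} as small as we wish.

Choose divergence-free fields $Y_1,\dots,Y_m$ whose lifts span every tangent space of the bundle of tangent directions. Put $U_t=e^{t_1Y_1}\circ\dots\circ e^{t_mY_m}$, with $t$ uniform in a small cube. For every unit $v$ we have $|DU_t\,v|\ge1/2$, and the direction of $DU_t\,v$ has density at most $C$. This constant does not depend on $v$ or on $S_0$. For a suitable $S_0$, therefore,
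\[
\mathbb E\,|D(S_0U_t)\,v|^{-1}\le2C\int|DS_0\,v'|^{-1}dv'\le\tfrac1{16}.
\]
Finally, replace the expectation by a Riemann sum which approximates it within $1/16$, uniformly in $v$. \qed

\end{document}
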